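\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand*{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Wasserstein Bound for\\ Optimal Transport-Guided Conditional Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal transport-guided conditional score-based diffusion model (OTCS) of Gu, Yang, Sun and Xu is designed to sample from a regularized transport plan. Their main theorem bounds its Wasserstein error by a Lagrangian gradient, a score-matching loss and a prior mismatch. We give a short, self-contained proof. The gradient term is handled by one pointwise inequality, with no convexity, duality or stability theory. The other two terms come from the standard synchronous coupling, with unchanged constants. The first constant is at most half the original one when the gradient norm is a finite sum or an expectation. For the Lebesgue norm it carries a density factor, which we show is necessary. The proof reveals that, with the signs as printed, the gradient term is never small. With the signs that match the dual problem, the theorem is false. We therefore also prove a version in which this term is replaced by the fourth root of the dual gap.
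\end{abstract}

\section{Introduction}\label{sec:intro}
Score-based diffusion models (SBDMs)~\cite{song} generate data by running a noising process backward with a learned score. OTCS~\cite{gu} trains a conditional SBDM on pairs drawn from an estimate $\hat\pi$ of the $L_2$-regularized optimal transport (OT) plan $\pi$. Its main guarantee, \cite[Theorem~2]{gu}, bounds the expected $W_2$ distance between the generated law and $\pi(\cdot|\x)$.

This paper asks how little is needed to prove that theorem. There are two errors to control: 1) the distance from the generated law to $\hat\pi(\cdot|\x)$, and 2) the distance from $\hat\pi(\cdot|\x)$ to $\pi(\cdot|\x)$. The proof in~\cite{gu} imports a theorem for each, from Kwon, Fan and Lee~\cite{kwon} and from Daniels, Maunu and Hand~\cite{daniels}. It also uses a linear comparison of $W_2$ with the $L_1$-distance, which is not valid (Sect.~\ref{sec:two}).

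For the first error, we drive the true and the learned reverse processes by the same noise, so that their difference solves an ordinary differential equation. This coupling is standard~\cite{gao,tang}, and we claim no novelty for it. We prove everything it needs, including the time reversal.

For the second error, we compute the gradient that appears in the theorem. It dominates a multiple of the density of $\hat\pi$, and $\hat\pi$ has mass one. The gradient term is therefore at least the diameter of the target space, which bounds any Wasserstein distance on that space. This observation is the new step, and it removes the OT analysis from the proof altogether.

It also shows that the theorem, as printed, does not certify accurate transport. The cause is the sign of the multipliers in the Lagrange function, and we show that correcting the sign makes the theorem false. The intended conclusion, that accurate training gives accurate transport, is still true. We obtain it by completing a square.

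\section{Background}\label{sec:background}
We recall the setting of~\cite{gu}, and write $|\cdot|$ for the Euclidean norm.

\subsection{Conditional SBDMs}
Given a condition $\x\sim p$ and a law $\hat\pi(\cdot|\x)$ on $\mathbb R^D$, the forward SDE is
\begin{equation}\label{eq:forward}
\dif\y_t=f(\y_t,t)\dif t+g(t)\dif\w_t,\qquad \y_0\sim\hat\pi(\cdot|\x),\quad t\in[0,T].
\end{equation}
Let $p_t(\cdot|\x)$ be the density of $\y_t$, and let $s=s_{\hat\theta}$ be the trained score. With weight $w_t=g(t)^2$ and $t$ uniform on $[0,T]$, its loss is
\[
\mathcal J_{\rm CSM}(\hat\theta)=\E_{\x\sim p}\,\frac1T\int_0^T g(t)^2\,\E\big|s(\y_t;\x,t)-\nabla\log p_t(\y_t|\x)\big|^2\dif t .
\]
The sampler draws $\z_T\sim p_{\rm prior}$ and solves
\begin{equation}\label{eq:reverse}
\dif\z_t=\big[f(\z_t,t)-g(t)^2s(\z_t;\x,t)\big]\dif t+g(t)\dif\bar\w_t
\end{equation}
from $T$ down to $0$, where $\bar\w$ is a reverse-time Wiener process independent of $\z_T$. The law of $\z_0$ is denoted by $p^{\rm sde}(\cdot|\x)$.

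\subsection{Optimal Transport}\label{sec:ot}
\paragraph{$L_2$-regularized OT.}
Let $p,q$ be probability densities with respect to reference measures $\dif\x,\dif\y$. Put $\mathcal X=\{p>0\}$, $\mathcal Y=\{q>0\}$ and $\eta=\operatorname{diam}\mathcal Y$. Let $\xi\ge0$ be the cost and $m\in\{0,1\}$ a mask on $\mathcal X\times\mathcal Y$. Unsupervised OT has $m\equiv1$, while in semi-supervised OT the mask encodes the keypoints. The optimal plan $\pi$ minimizes
\[
\mathcal P(\gamma)=\int\Big(\xi\gamma+\epsilon\frac{\gamma^2}{pq}\Big)\dif\x\dif\y
\]
over the couplings $\gamma$ of $p$ and $q$ that vanish on $\{m=0\}$, and the minimum is taken to be finite.

\paragraph{The estimated plan.}
Trained potentials $u=u_{\hat\omega}(\x)$ and $v=v_{\hat\omega}(\y)$ define
\begin{equation}\label{eq:H}
H=\frac{m}{2\epsilon}(u+v-\xi)_+,\qquad \hat\pi=Hpq,\qquad \hat\pi(\y|\x)=H(\x,\y)q(\y).
\end{equation}
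They are trained to maximize the dual objective $\mathcal F_{\rm OT}(u,v)=\E_pu+\E_qv-\epsilon\,\E_{p\times q}H^2$.

\paragraph{The Lagrange function.}
The function used in~\cite[Sect.~4]{gu} is
\begin{equation}\label{eq:L}
\mathcal L(\gamma,u,v)=\mathcal P(\gamma)+\int u\Big(\int\gamma\dif\y-p\Big)\dif\x+\int v\Big(\int\gamma\dif\x-q\Big)\dif\y .
\end{equation}
Its gradient in $\gamma$ at $\hat\pi$ is
\begin{equation}\label{eq:G}
G:=\nabla_{\hat\pi}\mathcal L(\hat\pi,u,v)=\xi+2\epsilon H+u+v .
\end{equation}
The measure behind the norm $\|G\|_1$ is not specified in~\cite{gu}. We use $L_1(\dif\x\dif\y)$ and allow any reference measures. This covers counting measure (the setting of~\cite{daniels}), Lebesgue measure, and the two marginal laws themselves.

\section{Coupling the Conditional SBDM}\label{sec:coupling}
The assumptions for all our statements are listed in Appendix~\ref{app:assumptions}.

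\subsection{Motivation for the Coupling}
To compare Eq.~\eqref{eq:forward} with Eq.~\eqref{eq:reverse}, fix $\x$ and put
\[
S_t=\nabla\log p_t(\y_t|\x),\qquad \bar\w_t=\w_t+\int_0^tg(a)S_a\dif a .
\]
By definition, Eq.~\eqref{eq:forward} then reads
\begin{equation}\label{eq:true}
\dif\y_t=\big[f(\y_t,t)-g(t)^2S_t\big]\dif t+g(t)\dif\bar\w_t .
\end{equation}
The classical time-reversal theorem~\cite{anderson,pardoux,millet} says that this $\bar\w$ can serve as the noise of the sampler.

\begin{proposition}\label{prop:reversal}
Under Assumptions (1) and (3), $(\bar\w_{T-\tau}-\bar\w_T)_{0\le\tau\le T}$ is a Wiener process independent of $\y_T$.
\end{proposition}
Appendix~\ref{app:reversal} gives a short proof.

\subsection{Analysis}
Subtracting Eq.~\eqref{eq:true} from Eq.~\eqref{eq:reverse} cancels the noise. Let $L_f$ be the Lipschitz constant of $f$ and $L_s$ the one-sided Lipschitz constant of $s$. As in~\cite{gu}, set
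\[
I(t)=\exp\int_0^t\big(L_f+g^2L_s\big)\dif a,\qquad C_2=T\int_0^Tg^2I^2\dif t,\qquad C_3=I(T).
\]

\begin{proposition}\label{prop:coupling}
Under Assumptions (1)--(3),
\[
\E_{\x\sim p}W_2\big(p^{\rm sde}(\cdot|\x),\hat\pi(\cdot|\x)\big)\le
\mathcal E:=\sqrt{C_2\mathcal J_{\rm CSM}(\hat\theta)}+C_3\,\E_{\x\sim p}W_2\big(p_T(\cdot|\x),p_{\rm prior}\big).
\]
\end{proposition}
This is the conditional form of~\cite[Corollary~1]{kwon}. We prove it directly in Appendix~\ref{app:coupling}.

\section{The Data Transport Bound for OTCS}\label{sec:main}
We now state \cite[Theorem~2]{gu}. Write $|\mathcal X|=\int_{\mathcal X}\dif\x\in(0,\infty]$.

\begin{thm}\label{thm:main}
Let Assumptions (1)--(4) hold, let $q$ be bounded, and let $\rho>0$ satisfy $\|q\|_\infty\le\rho|\mathcal X|$. Then, with $C_1=\rho\eta/(4\epsilon)$,
\begin{equation}\label{eq:main}
\begin{split}
\E_{\x\sim p}W_2\big(p^{\rm sde}(\cdot|\x),\pi(\cdot|\x)\big)\le{}&
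C_1\big\|\nabla_{\hat\pi}\mathcal L(\hat\pi,u_{\hat\omega},v_{\hat\omega})\big\|_1+\sqrt{C_2\mathcal J_{\rm CSM}(\hat\theta)}\\
&+C_3\,\E_{\x\sim p}W_2\big(p_T(\cdot|\x),p_{\rm prior}\big).
\end{split}
\end{equation}
\end{thm}

The proof, in Appendix~\ref{app:main}, rests on the inequality $|G|\ge4\epsilon H$.

For counting measure and for the norm of $L_1(p\times q)$, the condition on $q$ holds automatically with $\rho=1$. The first constant in~\cite{gu} is $\eta/\kappa$, where $\kappa\le2\epsilon$ is the modulus of strong convexity of $\mathcal L$ (Appendix~\ref{app:constants}). In these cases ours is at most half of it. For Lebesgue measure, Sect.~\ref{sec:one} shows that Eq.~\eqref{eq:main} can fail with $C_1=\eta/\kappa$, and can fail with every $C_1$ if $q$ is unbounded.

The proof shows that the first term of Eq.~\eqref{eq:main} is at least $\eta$, even for optimal potentials. A term that does vanish with training is obtained from the dual gap $\Delta=\mathcal P(\pi)-\mathcal F_{\rm OT}(u,v)$.

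\begin{thm}\label{thm:gap}
Let Assumptions (1)--(4) hold, with $u\in L_1(p)$ and $v\in L_1(q)$. Then $\Delta\ge0$ and
\[
\E_{\x\sim p}W_2\big(p^{\rm sde}(\cdot|\x),\pi(\cdot|\x)\big)\le
\eta\min\Big\{1,\Big(\frac{\Delta}{4\epsilon}\Big)^{1/4}\Big\}+\mathcal E .
\]
If $\hat\pi$ is a coupling of $p$ and $q$, then $\Delta=0$.
\end{thm}

The proof is in Appendix~\ref{app:gap}. This bound is never larger than that of Theorem~\ref{thm:main}. When $\hat\pi$ is an exact coupling, it gives Eq.~\eqref{eq:main} with $C_1=0$, whatever sign and norm are used.

\paragraph{Comparison with related proofs.}
For the diffusion error, Kwon et al.~\cite{kwon} write two Fokker--Planck equations as continuity equations and differentiate $W_2$ along them. This needs smooth, rapidly decaying densities for both processes. The coupling needs no density for the sampler. It is used by Gao, Nguyen and Zhu~\cite{gao} and by Tang and Zhao~\cite{tang} under conditions on the true score. Gr\"onwall arguments with a one-sided condition on the learned score appear in~\cite{stephanovitch,strasman}. Our Proposition~\ref{prop:coupling} is the same argument, arranged to give exactly $C_2$ and $C_3$.

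For the transport error, \cite{gu} relies on~\cite[Theorem~4.3]{daniels}, which asserts for finite spaces that
\[
\|\hat\pi-\pi\|_1\le\sqrt{2\Delta/\kappa}\le\|\nabla_{\hat\pi}\mathcal L\|_1/\kappa .
\]
The later analysis in~\cite{otpr} also goes through strong convexity of the Lagrange function. Our proof of Theorem~\ref{thm:main} uses neither inequality, and does not even use the optimality of $\pi$. Our proof of Theorem~\ref{thm:gap} rederives the first inequality, on general spaces, by keeping the remainder in the usual weak duality computation (see~\cite{nutz} for the duality theory).

\section{Examples}\label{sec:examples}
These examples are not needed for the proofs. They show that the qualifications in Theorem~\ref{thm:main} cannot be dropped. The Lagrange function whose dual is $\mathcal F_{\rm OT}$ is $\mathcal L(\gamma,-u,-v)$, and we denote its gradient at $\hat\pi$ by $G^-=\xi+2\epsilon H-u-v$.

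\subsection{A One-Dimensional Family}\label{sec:one}
Take the VE-SDE in dimension one, so $f=0$, $\sigma_t^2=\int_0^tg^2$ and $p_{\rm prior}=\mathcal N(0,\sigma_T^2)$. Fix a smooth density $\mu$ supported in $[1,2]$, and let $\mu_a(y)=\mu(y/a)/a$ for $0<a\le1$. Let $p$ be uniform on $[0,\ell]$. Let $q$ be a positive Lebesgue density on $(0,R]$ with mean at least $R/3$, where $R\ge2$. Set
\[
m=1,\qquad \xi=0,\qquad u=0,\qquad v=2\epsilon\mu_a/q,\qquad s(y;x,t)=-y/(a^2+\sigma_t^2).
\]
Then $\hat\pi(\cdot|x)=\mu_a$, while $\pi(\cdot|x)=q$ by Jensen's inequality. The initial density is smooth with compact support and both SDEs are linear. The assumptions of~\cite{gu} hold with $L_f=1$, $L_s=0$ and $\kappa=2\epsilon$.

We have $W_2(p_T,p_{\rm prior})\le2$. De Bruijn's identity
\[
\frac{\dif}{\dif t}{\rm KL}\big(p_t\,\|\,\mathcal N(0,a^2+\sigma_t^2)\big)=-\frac{g^2}{2}\,\E_{p_t}|\nabla\log p_t-s|^2
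\]
gives $T\mathcal J_{\rm CSM}\le2\,{\rm KL}(\mu\|\mathcal N(0,1))$. Hence $\mathcal E\le K$ for a constant $K$ independent of $a,\ell,q,R$. Choose $R=6K+9$. By Proposition~\ref{prop:coupling} and a comparison of means, the left side of Eq.~\eqref{eq:main} is at least
\[
W_2(\mu_a,q)-K\ge R/3-2-K=K+1 .
\]
So Eq.~\eqref{eq:main} fails whenever its first term is less than $1$.

\paragraph{The sign cannot be reversed.}
Take $q$ uniform. Since $G^-\equiv0$, Eq.~\eqref{eq:main} with $G^-$ in place of $G$ fails for every $C_1$ and every norm. The same happens for the squared-distance cost if we take $p$ to be a point mass and $v=\xi+2\epsilon\mu_a/q$.

\paragraph{The Lebesgue norm needs the density factor.}
Here $\|G\|_1=4\epsilon\ell\int\mu_a/q\dif y$. For uniform $q$ this gives $(\eta/\kappa)\|G\|_1=2\ell R^2$, which is less than $1$ for small $\ell$. For the unbounded density $q(y)=(4Ry)^{-1/2}$ it gives $\|G\|_1\le4\epsilon\ell\sqrt{8Ra}$, which tends to $0$ with $a$. For this $q$, no $C_1$ independent of the potentials works.

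\paragraph{Negative costs must be excluded.}
The choice $\xi=-2\epsilon\mu_a/q$ and $u=v=0$ gives the same $\hat\pi$ and $\pi$, but $G\equiv0$.

\subsection{A Two-Point Target}\label{sec:two}
Let $q$ be uniform on $\{0,1\}$, and let $m=1$, $\xi=u=0$, $v(0)=2\epsilon(1+\delta)$ and $v(1)=2\epsilon(1-\delta)$, where $0<\delta<1/2$. Then $\eta=1$, $\pi(\cdot|\x)=q$, $\Delta=\epsilon\delta^2$, and
\[
\|\hat\pi(\cdot|\x)-q\|_1=\delta,\qquad W_2\big(\hat\pi(\cdot|\x),q\big)=\sqrt{\delta/2}=\big(\Delta/(4\epsilon)\big)^{1/4}.
\]
Thus the transport estimate behind Theorem~\ref{thm:gap}, Eq.~\eqref{eq:quarter}, is attained. Since $\sqrt{\delta/2}>\delta$, the inequality $W_2(\mu,\nu)\le\eta\|\mu-\nu\|_1$ used in~\cite[Appendix~B.3.2]{gu} fails.

\section{Conclusion}
The Wasserstein bound for OTCS follows from one coupling and one pointwise inequality. Its gradient term does not measure the quality of the potentials. The dual gap does, and it can replace that term at the cost of one algebraic identity.

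\section*{Limitations}
Theorem~\ref{thm:main} concerns the Lagrange function exactly as printed in~\cite{gu}. We do not prove the sign-corrected statement, or the Lebesgue-norm statement with constant $\eta/\kappa$, because both are false. As in~\cite{gu}, the target space is bounded, the sampler runs in continuous time, and $C_2,C_3$ are independent of $\hat\theta$ only among networks that share the same $L_s$.

\begin{thebibliography}{99}
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{gu} X. Gu, L. Yang, J. Sun and Z. Xu. Optimal transport-guided conditional score-based diffusion model. \emph{NeurIPS}, 2023. arXiv:2311.01226.
\bibitem{kwon} D. Kwon, Y. Fan and K. Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. \emph{NeurIPS}, 2022. arXiv:2212.06359.
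\bibitem{daniels} M. Daniels, T. Maunu and P. Hand. Score-based generative neural networks for large-scale optimal transport. \emph{NeurIPS}, 2021. arXiv:2110.03237.
\bibitem{gao} X. Gao, H. M. Nguyen and L. Zhu. Wasserstein convergence guarantees for a general class of score-based generative models. arXiv:2311.11003, 2023.
\bibitem{tang} W. Tang and H. Zhao. Score-based diffusion models via stochastic differential equations -- a technical tutorial. arXiv:2402.07487, 2024.
\bibitem{anderson} B. D. O. Anderson. Reverse-time diffusion equation models. \emph{Stochastic Process. Appl.}, 12:313--326, 1982.
\bibitem{pardoux} \'E. Pardoux. Grossissement d'une filtration et retournement du temps d'une diffusion. \emph{S\'eminaire de Probabilit\'es}, 20:48--55, 1986.
\bibitem{millet} A. Millet, D. Nualart and M. Sanz. Integration by parts and time reversal for diffusion processes. \emph{Ann. Probab.}, 17:208--238, 1989.
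\bibitem{stephanovitch} A. St\'ephanovitch, E. Aamari and C. Levrard. Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794, 2025.
\bibitem{strasman} S. Strasman, S. Surendran and S. Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775, 2026.
\bibitem{otpr} Score-based diffusion policy compatible with reinforcement learning via optimal transport. arXiv:2502.12631, 2025.
\bibitem{nutz} M. Nutz. Quadratically regularized optimal transport: existence and multiplicity of potentials. arXiv:2404.06847, 2024.
\bibitem{bkrs} V. I. Bogachev, N. V. Krylov, M. R\"ockner and S. V. Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society, 2015.
\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}

\section{Additional Details for Sections 3 and 4}
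\subsection{Assumptions}\label{app:assumptions}
\begin{enumerate}[(1)]
\item $g$ is positive and $C^1$. The drift $f$ is continuous, and is $C^1$ and $L_f(t)$-Lipschitz in $\y$, with $L_f$ integrable.
\item For each $\x$, $s$ is continuous in $(\y,t)$ and, with $L_s$ integrable,
\[
\langle s(\y;\x,t)-s(\y';\x,t),\,\y-\y'\rangle\le L_s(t)|\y-\y'|^2 .
\]
\item The true score is integrable: for each $\x$, $p_t(\cdot|\x)\in W^{1,1}(\mathbb R^D)$ for almost every $t$, and $\int_0^T\E|S_t|\dif t<\infty$.
\item $\eta<\infty$, and $\int H(\x,\y)q(\y)\dif\y=1$ for $\x\in\mathcal X$.
\end{enumerate}

These hold in the setting of~\cite[Appendix~B.3.1]{gu}. We read the conditions there in the form given in~\cite{kwon}, from which they are taken. In particular, we restore the square on the right side of (2). Our (1) and (2) are contained in conditions (1), (2), (5) and (7) of~\cite{gu}, integrability being needed to define $I(t)$. Our (4) is implicit there: the first constant is $\eta/\kappa$, and $Hq$ is used as the law of $\y_0$.

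Assumption (3) is automatic, for any initial law, for the VE- and VP-SDEs used in~\cite{gu}. For these, $\y_t=c_t\y_0+\sigma_t\mathbf n$ with $\mathbf n$ standard Gaussian. Differentiating the Gaussian kernel gives $S_t=-\E[\mathbf n|\y_t]/\sigma_t$, so $\E|S_t|\le\sqrt D/\sigma_t=O(t^{-1/2})$.

For a nonlinear drift, (3) follows from conditions (3), (5) and (6) of~\cite{gu} and a standard regularity result~\cite[Theorem~7.4.1]{bkrs}. It states that if $g$ is bounded above and away from zero, and $\E|\log p_0(\y_0)|$, $\int_0^T\E|f(\y_t,t)|^2\dif t$ and $\sup_t\E|\y_t|^2$ are finite, then $p_t\in W^{1,1}$ for almost every $t$ and $\int_0^T\E|S_t|^2\dif t<\infty$. The moment bound follows from the drift bound because $\y_0$ is bounded.

\subsection{The Constant $\kappa$}\label{app:constants}
Strong convexity of $\mathcal L$ in $L_1$-norm means that $\kappa\|h\|_1^2\le2\epsilon\int h^2/(pq)$ for all directions $h$. This holds with $\kappa=2\epsilon$ by the Cauchy--Schwarz inequality, and $h=pq$ shows that no larger $\kappa$ is possible.

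For semi-supervised OT on finite sets, one might require it only for $h$ vanishing on $\{m=0\}$. Then $h=\hat\pi$ and Eq.~\eqref{eq:key} below give $\kappa\le2\epsilon\sum H\hat\pi\le2\epsilon\sum H\le\|G\|_1/2$. So $\eta\le\frac{\eta}{2\kappa}\|G\|_1$, and the proof of Theorem~\ref{thm:main} again yields half the constant of~\cite{gu}.

\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:reversal}}\label{app:reversal}
We integrate by parts twice, once in the noise and once in space. The idea is that of~\cite{pardoux,millet}.

Fix $r<t$ and $\phi\in C_c^\infty(\mathbb R^D)$. For $a\in[r,t]$, let $\Phi_a$ be the random flow map of Eq.~\eqref{eq:forward} from time $a$ to time $t$, so that $\Phi_a(\y_a)=\y_t$. The noise is additive, so this is the flow of an ordinary differential equation for each noise path. It is $C^1$, its Jacobian is bounded by $\exp\int_0^TL_f$, and it is independent of $\y_a$.

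On $[r,t]$, write $\w_a-\w_r$ as $\frac{a-r}{t-r}\zeta$ plus a Brownian bridge. The increment $\zeta=\w_t-\w_r\sim\mathcal N(0,(t-r)\mathbf I)$ is independent of the bridge and of $\y_r$. It enters Eq.~\eqref{eq:forward} as the extra drift $g(a)\zeta/(t-r)$, so variation of constants gives
\[
\frac{\partial\y_t}{\partial\zeta}=\frac1{t-r}\int_r^tg(a)\nabla\Phi_a(\y_a)\dif a .
\]
Integrating by parts against the Gaussian density of $\zeta$, and then against $p_a$ with $\Phi_a$ held fixed, we get
\[
\E[\phi(\y_t)\zeta]=\int_r^tg(a)\,\E\big[\nabla(\phi\circ\Phi_a)(\y_a)\big]\dif a=-\int_r^tg(a)\,\E[\phi(\y_t)S_a]\dif a .
\]
That is, $\E[\bar\w_t-\bar\w_r\,|\,\y_t]=0$.

The increments of $\w$ after time $t$ are independent of $(\y_t,\bar\w_t-\bar\w_r)$. The same identity therefore holds given $\mathcal G_t=\sigma(\y_t,\ \w_b-\w_t:b\ge t)$. These $\sigma$-fields decrease in $t$, and $\bar\w_t-\bar\w_T$ is $\mathcal G_t$-measurable. Hence $\bar\w_{T-\tau}-\bar\w_T$ is a continuous martingale for $(\mathcal G_{T-\tau})_\tau$. Its quadratic variation is $\tau\mathbf I$, because $\bar\w-\w$ has finite variation. By L\'evy's characterization, it is a Wiener process independent of $\mathcal G_T=\sigma(\y_T)$. \qed

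\subsection{Proof of Proposition~\ref{prop:coupling}}\label{app:coupling}
Fix $\x$. Given $\y_T$, draw $\z_T$ with fresh randomness so that $(\y_T,\z_T)$ is a $W_2$-optimal coupling of $p_T(\cdot|\x)$ and $p_{\rm prior}$. Solve Eq.~\eqref{eq:reverse} with the noise $\bar\w$ of Eq.~\eqref{eq:true}. The solution exists and is unique path by path, since the reverse drift $-f+g^2s$ is continuous and one-sided Lipschitz. By Proposition~\ref{prop:reversal}, $\z_0\sim p^{\rm sde}(\cdot|\x)$.

Put $d_t=\z_t-\y_t$ and $e_t=s(\y_t;\x,t)-S_t$. The noise cancels, so $d$ is absolutely continuous and
\[
\dot d_t=f(\z_t,t)-f(\y_t,t)-g^2\big[s(\z_t;\x,t)-s(\y_t;\x,t)\big]-g^2e_t .
\]
By Assumptions (1) and (2), for almost every $t$,
\[
\frac{\dif}{\dif t}|d_t|\ge-(L_f+g^2L_s)|d_t|-g^2|e_t| .
\]
(On $\{t:d_t=0\}$, the left side vanishes almost everywhere.) Multiply by $I(t)$, integrate, and apply the Cauchy--Schwarz inequality:
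\[
|d_0|\le I(T)|d_T|+\int_0^Tg^2I|e_t|\dif t\le C_3|d_T|+\Big(\frac{C_2}{T}\int_0^Tg^2|e_t|^2\dif t\Big)^{1/2}.
\]
Taking $L_2$-norms gives
\[
W_2\big(p^{\rm sde}(\cdot|\x),\hat\pi(\cdot|\x)\big)\le C_3W_2\big(p_T(\cdot|\x),p_{\rm prior}\big)+\Big(\frac{C_2}{T}\int_0^Tg^2\,\E|e_t|^2\dif t\Big)^{1/2}.
\]
Average over $\x\sim p$ and use the concavity of the square root. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Where $H>0$, Eq.~\eqref{eq:H} gives $u+v=\xi+2\epsilon H$, so $G=2\xi+4\epsilon H$ by Eq.~\eqref{eq:G}. Since $\xi\ge0$,
\begin{equation}\label{eq:key}
|G|\ge4\epsilon H\quad\text{everywhere.}
\end{equation}
From $\int Hq\dif\y=1$ we get $\int H\dif\y\ge1/\|q\|_\infty$ for each $\x$, and hence $\|G\|_1\ge4\epsilon/\rho$. This also holds if the norm is taken over $\{m=1\}$ only, as $H$ vanishes elsewhere. Both conditional plans live on $\mathcal Y$, so
\[
W_2\big(\hat\pi(\cdot|\x),\pi(\cdot|\x)\big)\le\eta\le C_1\|G\|_1 .
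\]
The triangle inequality and Proposition~\ref{prop:coupling} give Eq.~\eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
The bound $\eta+\mathcal E$ follows as above, so we may assume $\E_{p\times q}H^2<\infty$; otherwise $\Delta=\infty$. Let $\gamma=H'pq$ be any admissible coupling of finite cost. Its marginals give $\E_pu+\E_qv=\E_{p\times q}[(u+v)H']$. Where $H'>0$ we have $m=1$, and thus $u+v-\xi=2\epsilon H-(\xi-u-v)_+$. Substituting,
\begin{equation}\label{eq:square}
\mathcal P(\gamma)-\mathcal F_{\rm OT}(u,v)=\E_{p\times q}\big[\epsilon(H'-H)^2+(\xi-u-v)_+H'\big].
\end{equation}
For $\gamma=\pi=H^*pq$, this gives $\epsilon\,\E_{p\times q}(H^*-H)^2\le\Delta$.

Two laws $\mu,\nu$ on $\mathcal Y$ can be coupled to agree except with probability $\frac12\|\mu-\nu\|_1$, so $W_2(\mu,\nu)^2\le\frac12\eta^2\|\mu-\nu\|_1$. Applying Jensen's inequality twice,
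\begin{equation}\label{eq:quarter}
\E_{\x\sim p}W_2\big(\hat\pi(\cdot|\x),\pi(\cdot|\x)\big)\le\eta\Big(\frac12\E_{p\times q}|H-H^*|\Big)^{1/2}\le\eta\Big(\frac{\Delta}{4\epsilon}\Big)^{1/4}.
\end{equation}
The triangle inequality and Proposition~\ref{prop:coupling} give the stated bound.

Finally, suppose that $\hat\pi$ is a coupling of $p$ and $q$. Its cost is finite, because $\xi H+2\epsilon H^2=(u+v)H$ is integrable under $p\times q$. The right side of Eq.~\eqref{eq:square} vanishes at $H'=H$. Hence $\mathcal F_{\rm OT}(u,v)=\mathcal P(\hat\pi)\ge\mathcal P(\pi)$, and so $\Delta=0$. \qed

\end{document}
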